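\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HK}{\mathcal{H}(\mathcal{K})}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\DeclareMathOperator{\vcdim}{VCdim}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp VC dimension bounds for group convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

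\begin{abstract}
We consider group convolutional neural networks with one fixed kernel and two trainable biases. For groups of order $n$, we prove that the largest VC dimension of such a class is
\[
\left\lfloor \log_2 n+\tfrac32\log_2\log_2 n+\tfrac12\log_2\tfrac{\pi}{8}+o(1)\right\rfloor ,
\]
and that almost every kernel attains it. The earlier upper and lower bounds differed by a multiple of $\log\log n$. The main ingredient is an asymptotically optimal covering of almost all of the Boolean lattice by products of two chains. For infinite compact metrizable groups, we exhibit a single continuous kernel with infinite VC dimension.
\end{abstract}

\noindent\textbf{Keywords:} Group convolutional neural networks, VC dimension, Boolean lattice, chain decompositions, semi-random method

\noindent\textbf{Mathematics Subject Classification:} 68T07, 68Q32, 05D40

\section{Introduction}

A group convolutional neural network (G-CNN) shares its weights and biases across the elements of a symmetry group \cite{CW}. The number of trainable parameters therefore need not grow with the group. The capacity of the network can grow nonetheless, because every group element contributes its own nonlinear term.

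Petersen and Sepliarskaia \cite{PS} isolated this effect in a minimal model $\HK$. It consists of a convolution with a fixed kernel $\K$, a ReLU and global pooling, and only two biases are trained. For a group of order $n\ge16$ whose action has trivial kernel, they proved
\begin{equation}\label{eq:PS}
\log_2 n-2\log_2\log_2 n-4\le\max_{\K}\vcdim(\HK)\le\log_2 n+9\log_2\log_2 n,
\end{equation}
with $-1$ in place of $-4$ if $n$ is even. For an infinite compact group, they constructed for each $m$ a kernel, depending on $m$, with VC dimension at least $m$.

Later work has dealt with larger architectures. Sepliarskaia, Langer and Schmidt-Hieber \cite{SLS} showed that, for $W$ weights and $L$ layers, the contribution of the group to the VC dimension lies between constant multiples of $W\log n$ and $LW\log n$. Their basic construction shatters $\floor{\log_2 n}$ inputs with four ReLU units. Behboodi and Cesa \cite{BC} obtained sample complexity bounds in terms of the norms of the filters. These results do not identify the second term in \eqref{eq:PS}, and to our knowledge even its sign was unknown.

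\emph{We determine both the second term and the constant that follows it.} For every $n\ge2$, the maximal VC dimension differs from $\log_2n+\frac32\log_2\log_2n$ by less than $4$, and as $n\to\infty$,
\begin{equation}\label{eq:main}
\max_\K\vcdim(\HK)=\left\lfloor \log_2 n+\tfrac32\log_2\log_2 n+\tfrac12\log_2\tfrac{\pi}{8}+o(1)\right\rfloor
\end{equation}
(Corollary~\ref{cor:main}). This gives the exact value unless the sum of the three explicit terms is within $o(1)$ of an integer. Equivalently, the smallest group order that allows $m$ inputs to be shattered is $(1+o(1))\frac2m\binom{m}{\floor{m/2}}$. We do not quantify the $o(1)$ terms. The maximum depends on the group only through its order, and almost every kernel attains it.

As in \cite{PS}, we represent each input by a convex piecewise linear function of the inner bias. Shattering then resembles drawing a Venn diagram with convex polygons. In that setting, counting pairwise crossings shows that order $2^m/m^2$ sides are necessary \cite{Gr,CRW}, which here would give the coefficient $2$ in place of $\frac32$. We instead count only the sets of one size, by a convexity argument in the spirit of the theory of $k$-levels \cite{Dey}.

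Our explicit construction combines chain decompositions with Ramras's partition of the cube into geodesics \cite{Ram}. Each of these tools has been used for Venn diagrams \cite{GKS,BGMV}. The sharp constant requires a more economical covering of the Boolean lattice by products of two chains. Such products appear in Lipski's work on strings that contain all subsets \cite{Lip}. We select them by the nibble method \cite{Ro,PiSp}, using the reweighting idea of \cite{FGKMT}.

Section~\ref{sec:model} recalls the model and removes the group from the problem. The upper bound is proved in Subsection~\ref{sec:upper}. The matching lower bound occupies Subsection~\ref{sec:lower}, which ends with the case of infinite groups.

\section{Group convolutional neural networks}\label{sec:model}

\subsection{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and denote the power set of $E$ by $2^E$. A \emph{chain} is a family of sets that is totally ordered by inclusion. The family $2^{[b]}$ can be partitioned into $\binom{b}{\floor{b/2}}$ chains \cite{BTK}. We use the standard estimates
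\begin{equation}\label{eq:central}
\frac{2^b}{2\sqrt{\ceil{b/2}}}\le\binom{b}{\floor{b/2}}\le 2^b\sqrt{\frac{2}{\pi b}}
\end{equation}
and, uniformly for bounded $t$ as $b\to\infty$,
\begin{equation}\label{eq:llt}
\binom{b}{k}=(1+o(1))\,2^b\sqrt{\frac2{\pi b}}\;e^{-t^2/2},\qquad k=\frac b2+t\,\frac{\sqrt b}{2}.
\end{equation}

We also need two inequalities of Hoeffding \cite{Hoe}. First, the average of $T$ independent random variables with values in $[0,B]$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-2T\eta^2/B^2)$. Second, if $X$ counts the marked items in a sample of size $u$ drawn without replacement, then
\begin{equation}\label{eq:hyper}
\EE\exp\bigl(\eta(X-\EE X)\bigr)\le\exp(\eta^2u/8)\qquad\text{for all }\eta\in\R.
\end{equation}

\subsection{The G-CNN model}

We adopt the setting of \cite{PS}. Let $G$ be a compact, Hausdorff, first-countable group acting on a set $\mathcal X$ with a chosen origin $o$. Let $\mu$ be its Haar measure, taken to be the counting measure if $G$ is finite. An \emph{input} is a bounded function $f\colon\mathcal X\to\R$ for which $\bar f(g)\coloneqq f(g\cdot o)$ is measurable. For a bounded measurable kernel $\K\colon G\to\R$, put
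\[
(f*_G\K)(g)\coloneqq(\bar f*_G\K)(g)\coloneqq\int_G\bar f(gh^{-1})\K(h)\,d\mu(h).
\]
In the terminology of \cite{PS}, the action has \emph{trivial kernel} if $g\mapsto g\cdot o$ is injective. In that case every bounded measurable function on $G$ is of the form $\bar f$.

\begin{definition}[G-CNNs with fixed kernel \cite{PS}]
The class $\HK$ consists of the classifiers
\[
f\mapsto\operatorname{sign}\left(\int_G\relu\bigl((f*_G\K)(g)+c_1\bigr)\,d\mu(g)+c_2\right),\qquad c_1,c_2\in\R,
\]
where $\relu(x)=\max\{x,0\}$, and $\operatorname{sign}(x)$ is $1$ for $x>0$ and $-1$ otherwise.
\end{definition}

\begin{definition}[Profiles]
A finite family of real functions $(\nu_i)_{i\in E}$ on a common interval \emph{cuts out} $S\subset E$ if there are $c,y$ with $\nu_i(c)>y$ for $i\in S$ and $\nu_i(c)<y$ for $i\notin S$. The \emph{profile} of $u\in\R^n$ is the function $c\mapsto\sum_{j=1}^n\relu(u_j+c)$.

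We denote by $N(m)$ the least $n$ for which the profiles of some $m$ vectors in $\R^n$ cut out all subsets of $[m]$, and we set $D(n)\coloneqq\sup\{m: N(m)\le n\}$.
\end{definition}

Suitable vectors exist in every dimension $n\ge N(m)$, since we may append very negative coordinates.

\begin{lemma}\label{lem:reduction}
Let $|G|=n$. Then $\vcdim(\HK)\le D(n)$ for every kernel $\K$. If the action has trivial kernel, then equality holds whenever $u\mapsto u*_G\K$ is invertible on $\R^G$. This includes the indicator function of the identity and Lebesgue-almost every $\K$.
\end{lemma}

\begin{proof}
Inputs $f_1,\dots,f_m$ are shattered if and only if the profiles of the vectors $f_i*_G\K\in\R^G$ cut out all subsets of $[m]$. Indeed, slightly raising the threshold $-c_2$ makes all inequalities strict. Under the additional hypotheses, these vectors can be prescribed freely. Finally, the determinant of $u\mapsto u*_G\K$ is a polynomial in $\K$ that equals $1$ at the indicator function of the identity.
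\end{proof}

\section{VC dimension of a G-CNN with a fixed kernel}

\subsection{Upper bound on VC dimension}\label{sec:upper}

\begin{theorem}[Upper bound on VC dimension]\label{thm:upper}
Let $1\le k<m$. The profiles of $m$ vectors in $\R^n$ cut out at most $k(n-1)+1$ sets of size $k$. Consequently, for $m\ge2$,
\begin{equation}\label{eq:upper}
N(m)\ge\frac{1}{\floor{m/2}}\binom{m}{\floor{m/2}}\ge\sqrt2\,\frac{2^m}{m^{3/2}}.
\end{equation}
\end{theorem}

\begin{proof}
Call the profiles $\nu_1,\dots,\nu_m$. Put $\nu_S\coloneqq\sum_{i\in S}\nu_i$ and $\Phi\coloneqq\max_{|S|=k}\nu_S$. All these functions are convex.

Suppose that a $k$-set $S$ is cut out at the point $c_S$. Then $S$ is the unique maximizer in the definition of $\Phi$ on a neighborhood of $c_S$. Profiles are nonnegative and $S\ne[m]$, so $\nu_i(c_S)>0$ for $i\in S$. The right derivative of such a $\nu_i$ at $c_S$ therefore lies in $[n]$. Hence the right derivative $s_S$ of $\Phi$ at $c_S$ is an integer between $k$ and $kn$.

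We claim that $S\mapsto s_S$ is injective. Otherwise there are $S\neq T$ with $s_S=s_T$ and, say, $c_S<c_T$. Then $\Phi$ is affine with slope $s_T$ on $[c_S,c_T]$, and the convexity of $\nu_T$ gives
\[
\nu_T(c_S)\ge\nu_T(c_T)-s_T(c_T-c_S)=\Phi(c_S).
\]
This contradicts the uniqueness of the maximizer at $c_S$, and the first assertion follows.

For \eqref{eq:upper}, take $k=\floor{m/2}$ and use $k(n-1)+1\le kn$ and \eqref{eq:central}. For odd $m$, note also that $(m-1)^2(m+1)\le m^3$.
\end{proof}

\subsection{Lower bound on VC dimension}\label{sec:lower}

We give two converses to Theorem~\ref{thm:upper}. The first is explicit and holds for all $m\ge 2$. The second shows that the first inequality in \eqref{eq:upper} is asymptotically an equality.

\begin{theorem}[Explicit lower bound on VC dimension]\label{thm:explicit}
For $m\ge2$, we have $N(m)\le 2^m\min\{1,8m^{-3/2}\}$.
\end{theorem}

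\begin{proof}
Lemma~\ref{lem:glue} below bounds $N(m)$ by the total cost of any collection of systems (Definition~\ref{def:system}) that cut out all subsets of $[m]$. A single subset is cut out by a system of constant functions, at cost $1$. Lemma~\ref{lem:explicit} provides a collection of total cost at most $8\cdot2^mm^{-3/2}$.
\end{proof}

\begin{theorem}[Sharp lower bound on VC dimension]\label{thm:sharp}
As $m\to\infty$,
\[
N(m)=(1+o(1))\,\frac2m\binom{m}{\floor{m/2}}=(1+o(1))\sqrt{\frac8\pi}\,\frac{2^m}{m^{3/2}}.
\]
\end{theorem}

The proof rests on a covering result. A \emph{grid} in a finite set $E$ is a family $\{P\cup Q:P\in\mathcal P,\ Q\in\mathcal Q\}$, where $E=A\sqcup B$ and $\mathcal P\subset2^A$, $\mathcal Q\subset2^B$ are chains. Different grids may use different partitions of $E$.

\begin{proposition}\label{prop:grids}
For every $\varepsilon>0$ there is an integer $d$ with the following property. If $m$ is a sufficiently large multiple of $d+1$, then at most $(1+\varepsilon)\sqrt{8/\pi}\;2^mm^{-3/2}$ grids suffice to cover all but $\varepsilon2^m$ subsets of $[m]$.
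\end{proposition}

The proposition is proved in Subsections~\ref{sec:tools} and~\ref{sec:grids}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:upper} and \eqref{eq:llt}, we only need to bound $N(m)$ from above. Fix $\varepsilon\in(0,1)$ and take $d$ from Proposition~\ref{prop:grids}. Let $m_1$ be the largest multiple of $d+1$ not exceeding $(1-\sqrt\varepsilon)m$. Split $[m]=E_1\sqcup E_2$ with $|E_1|=m_1$ and $|E_2|=m_2\ge\sqrt\varepsilon\,m$.

Apply the proposition to $E_1$, and partition $2^{E_2}$ into $\binom{m_2}{\floor{m_2/2}}$ chains. For each grid, Lemma~\ref{lem:sweep} cuts out all unions of a member of the grid with a subset of $E_2$, at total cost
\[
2^{m_2}+2\binom{m_2}{\floor{m_2/2}}=(1+o(1))2^{m_2}.
\]
For each uncovered $S\subset E_1$, take the systems of Lemma~\ref{lem:explicit} on $E_2$. Extend them by very large constant functions for $i\in S$ and very negative ones for $i\in E_1\setminus S$. They cut out all sets $S\cup T$ with $T\subset E_2$, at total cost at most $8\cdot2^{m_2}m_2^{-3/2}$. Lemma~\ref{lem:glue} now gives
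\[
\limsup_{m\to\infty}\frac{N(m)\,m^{3/2}}{2^m}\le\frac{1+\varepsilon}{(1-\sqrt\varepsilon)^{3/2}}\sqrt{\frac8\pi}+8\varepsilon^{1/4}.
\]
Let $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $G$ be a group of order $n\ge2$ whose action has trivial kernel, and put $\xi(n)\coloneqq\log_2n+\frac32\log_2\log_2n$. Then $\max_\K\vcdim(\HK)=D(n)$, and almost every kernel attains the maximum. Moreover,
\[
\xi(n)-4<D(n)\le\xi(n)+2,
\]
and there is a sequence $\eta_n\to0$ such that $D(n)=\floor{\xi(n)+\frac12\log_2\frac\pi8+\eta_n}$.
\end{corollary}

\begin{proof}
The first assertion is Lemma~\ref{lem:reduction}. Write $L=\log_2n\ge1$, $D=D(n)$, $\xi=\xi(n)$ and $\psi(x)=x-\frac32\log_2x$. By \eqref{eq:upper}, $D$ is finite, and $N(D)\le n<N(D+1)$.

Theorem~\ref{thm:explicit} gives $D+1>L$ and $\psi(D+1)>L-3$. Hence $D+1>\xi-3$.

Suppose that $D>\xi+2$. The function $\psi$ increases on $[3,\infty)$, and $\xi+2\le L+2.17(L-1)+2<2^{5/3}L$. Thus
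\[
\psi(D)>\psi(\xi+2)=L+2-\tfrac32\log_2\tfrac{\xi+2}{L}>L-\tfrac12,
\]
contrary to \eqref{eq:upper}.

In particular, $D/L\to1$. Theorem~\ref{thm:sharp} therefore turns $N(D)\le n<N(D+1)$ into
\[
D-o(1)\le\xi+\tfrac12\log_2\tfrac\pi8\le D+1+o(1).\qedhere
\]
\end{proof}

\subsubsection{Systems of convex functions}

We assemble profiles from short pieces and charge each piece for the range of slopes that it uses.

\begin{definition}[System]\label{def:system}
A \emph{system of cost $w$} on $E$ is a family $(\nu_i)_{i\in E}$ of continuous, convex, piecewise linear functions on a common compact interval, all of whose slopes belong to $\{0,1,\dots,w-1\}$.
\end{definition}

\begin{lemma}\label{lem:glue}
If systems on $[m]$ of costs $w_1,\dots,w_p$ together cut out all subsets of $[m]$, then $N(m)\le w_1+\dots+w_p$.
\end{lemma}

\begin{proof}
Start with $m$ zero functions on $(-\infty,0]$. Suppose that they have been extended to convex functions on a half-line, with integer slopes at most $s=w_1+\dots+w_{j-1}$. On a further interval of length $T$, we can increase each function by any amount in $[sT,(s+1)T]$, using first the slope $s$ and then the slope $s+1$. For large $T$, we can therefore make the final values agree, up to a common constant, with the initial values of the $j$-th system.

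Continue with a translate of that system plus a common affine function of slope $s+1$. This preserves convexity and the sets that are cut out, and all slopes are now at most $s+w_j$.

After the last system, continue with slope $n=\sum_jw_j$. Each resulting function is the profile of a vector in $\R^n$. Its coordinates are the negatives of the break points, repeated according to the jumps of the slope.
\end{proof}

\begin{lemma}\label{lem:explicit}
For $m\ge2$, there are systems of total cost at most $8\cdot2^mm^{-3/2}$ that cut out all subsets of $[m]$.
\end{lemma}

\begin{proof}
Choose a power of two $a+1=2^q\in(0.4m,0.8m]$ and put $b=m-a$. We first recall a partition of $2^{[a]}$ of the kind found in \cite{Ram}. Enumerate $\mathbb F_2^q$ as $v_0=0,v_1,\dots,v_a$. The $\mathbb F_2$-linear map $S\mapsto\sum_{i\in S}(v_i-v_{i-1})$ sends $[t]$ to $v_t$. Hence the paths $(S\triangle[t])_{t=0}^a$, with $S$ in the kernel of this map, partition $2^{[a]}$. There are $2^a/(a+1)$ of them.

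Fix such a path and a chain of subsets of $[m]\setminus[a]$. On the interval $[0,m]$, define
\[
\nu_i(c)\coloneqq\begin{cases}
i-\frac12&\text{if }i\in S,\\
2c-i+\frac12&\text{if }i\in[a]\setminus S,\\
c+\beta_i&\text{if }i>a.
\end{cases}
\]
Here the numbers $\beta_i\in(-\frac12,\frac12)$ are distinct and ordered so that each member of the chain consists of the indices with the largest $\beta_i$. For an integer $0\le t\le a$, we have $\nu_i(t)\ge t+\frac12$ if $i\in S\triangle[t]$, and $\nu_i(t)\le t-\frac12$ for the other $i\in[a]$. Thus this system of cost $3$ cuts out every union of a set on the path with a member of the chain.

Use all paths and all chains of a minimum chain partition. Since $x\sqrt{1-x}\ge0.3$ on $[0.4,0.8]$, the total cost is
\[
\frac{3\cdot2^a}{a+1}\binom b{\floor{b/2}}\le\frac{3\sqrt{2/\pi}\;2^m}{(a+1)\sqrt b}\le\frac{10\sqrt{2/\pi}\;2^m}{m^{3/2}}\le\frac{8\cdot2^m}{m^{3/2}}.\qedhere
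\]
\end{proof}

The next lemma traverses a grid back and forth, as in a reflected Gray code. Each additional traversal costs only one unit.

\begin{lemma}\label{lem:sweep}
Let $\mathcal G$ be a grid in $E_1$, and let $T_1\subset\dots\subset T_q$ be subsets of a set $E_2$ disjoint from $E_1$. Then a single system of cost $q+2$ on $E_1\cup E_2$ cuts out all sets $S\cup T_k$ with $S\in\mathcal G$ and $k\in[q]$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be given by $A,B,\mathcal P,\mathcal Q$. Divide an interval into $q$ \emph{phases} of length $2$, separated by $q-1$ \emph{pauses} of length $3$. Define continuous functions $\psi_A,\psi_B$ whose slopes in phase $k$ are $(k,k-1)$ for odd $k$ and $(k-1,k)$ for even $k$. In the pause after phase $k$, both have slope $k$. These functions are convex. If $\psi_A-\psi_B$ starts at $-1$, then it runs through all of $[-1,1]$ in every phase.

Put $\nu_i=\psi_A+\beta_i$ for $i\in A$ and $\nu_i=\psi_B+\beta_i$ for $i\in B$. The numbers $\beta_i\in(0,1)$ are distinct and ordered according to $\mathcal P$ and $\mathcal Q$, as in the preceding proof. For $i\in E_2$, put
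\[
\nu_i(c)\coloneqq\psi_A(c)+\begin{cases}
2&\text{if }i\in T_1,\\
-1+\relu(c-p_k)&\text{if }i\in T_{k+1}\setminus T_k,\\
-1&\text{if }i\notin T_q,
\end{cases}
\]
where $p_k$ is the end of phase $k$. All slopes lie in $\{0,\dots,q+1\}$.

Given $P\in\mathcal P$ and $Q\in\mathcal Q$, choose thresholds $y_P,y_Q\in[0,1]$ at which the numbers $\beta_i$ strictly separate $P$ from $A\setminus P$ and $Q$ from $B\setminus Q$. Phase $k$ contains a point $c$ with $\psi_A(c)+y_P=\psi_B(c)+y_Q\eqqcolon y$. At this point, $\nu_i(c)\ge\psi_A(c)+2>y$ for $i\in T_k$, and $\nu_i(c)=\psi_A(c)-1<y$ for $i\in E_2\setminus T_k$. So $(c,y)$ cuts out $P\cup Q\cup T_k$.
\end{proof}

\subsubsection{A covering lemma, zigzags and selectors}\label{sec:tools}

A grid in $[m]$ contains at most $m/2+1$ sets of any given size. The grids of Proposition~\ref{prop:grids} must therefore be nearly disjoint around the middle level, and independent random grids would overlap too much. Our plan is to group the subsets of $[m]$ into small grids, called tiles. We then construct a random grid containing $O(\sqrt m)$ tiles, any two of which are very unlikely to occur together. The following form of the nibble method turns this into an economical covering. Its reweighting step follows \cite{FGKMT}.

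\begin{lemma}\label{lem:nibble}
For every $\delta\in(0,1)$ there is $C>0$ with the following property. Let $V$ be a finite set with a measure of total mass at most $1$, let $L\ge1$ and $p>0$, and let $\mathcal E$ be a random subset of $V$ with $|\mathcal E|\le L$. Suppose that
\[
\PP(v\in\mathcal E)\ge p\quad\text{and}\quad\PP(v'\in\mathcal E\mid v\in\mathcal E)\le e^{-CL}
\]
for all $v\in V$ and $v'\in V\setminus\{v\}$. Then at most $(1+\delta)/p$ possible values of $\mathcal E$ suffice to cover $V$ up to a set of measure at most $\delta$.
\end{lemma}

\begin{proof}
Choose $\tau\in(0,1)$ with $\tau/(1-e^{-\tau(1-\tau)})\le1+\delta/2$, and an integer $J$ with $e^{-\tau J}<\delta^2/8$.

Let $U\subset V$, and let $w\ge0$ be a weight on those subsets of $U$ that are contained in a possible value of $\mathcal E$. Write $|w|$ for the total weight, $w[v]$ for the weight of the sets containing $v$, and $w[v,v']$ for the weight of those containing both $v$ and $v'$. Call $(U,w)$ \emph{$\kappa$-admissible} if $w[v]\ge1$ and $w[v,v']\le\kappa\,w[v]$ for all $v\in U$ and $v'\ne v$. We start with $U=V$ and $w(f)=\PP(\mathcal E=f)/p$. This pair is $e^{-CL}$-admissible, and $|w|=1/p$. We perform $J$ rounds of the following procedure.

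\smallskip
\emph{Selection.} Redistribute the weight of each set among its subsets, according to the law obtained by keeping each element $v$ independently with probability $1/w[v]$. This preserves $|w|$, and afterwards $w[v]=1$ and $w[v,v']\le\kappa$.

Now select each set $f$ independently with probability $1-e^{-\tau w(f)}$. On average, at most $\tau|w|$ sets are selected. Let $U^\circ$ be the uncovered part of $U$, and put $Q(f)\coloneqq\PP(f\subset U^\circ)$ for $f\subset U$. The sets meeting $f$ have total weight between $|f|-\kappa|f|^2/2$ and $|f|$. Hence
\begin{equation}\label{eq:Q}
e^{-\tau|f|}\le Q(f)\le e^{-\tau|f|+\kappa|f|^2/2},\qquad Q(\{v\})=e^{-\tau}.
\end{equation}

\smallskip
\emph{Reweighting.} Put $w^\circ(f)\coloneqq e^{-\tau}w(f)/Q(f)$ if $f\subset U^\circ$, and $w^\circ(f)\coloneqq0$ otherwise. Then $\EE|w^\circ|=e^{-\tau}|w|$ and $w^\circ\le e^Lw$. Conditionally on $v\in U^\circ$, the variable $w^\circ[v]$ has mean $1$ and second moment
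\[
\sum_{f,f'\ni v}w(f)w(f')\,\frac{e^{-\tau}Q(f\cup f')}{Q(f)Q(f')}.
\]
By \eqref{eq:Q}, the fraction is at most $e^{2\kappa L^2}$ if $f\cap f'=\{v\}$. The other pairs have total weight at most $L\kappa$, and for them the fraction is at most $e^L$. The conditional variance is thus at most
\[
\Delta\coloneqq e^{2\kappa L^2}-1+L\kappa e^L.
\]
Discard the elements $v\in U^\circ$ with $w^\circ[v]<e^{-\tau^2}$. By Chebyshev's inequality, a given element is discarded with probability at most $\Delta/(1-e^{-\tau^2})^2$. Let $U'$ be the remaining set, and let $w'$ be the image of $e^{\tau^2}w^\circ$ under $f\mapsto f\cap U'$. Then $(U',w')$ is $e^{2L}\kappa$-admissible, and $\EE|w'|=e^{-\tau(1-\tau)}|w|$. The next round starts from this pair.

\smallskip
In all rounds, $\kappa\le e^{(2J-C)L}$. Hence $\Delta\to0$ as $C\to\infty$, uniformly in $L\ge1$. For large $C$, a given element is therefore discarded in some round with probability less than $\delta^2/8$. It remains in $U$ after all rounds with probability at most $e^{-\tau J}<\delta^2/8$. By Markov's inequality, the uncovered measure exceeds $\delta$ with probability less than $\delta/4$.

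The expected number of selected sets is at most $(\tau/p)\sum_{j\ge0}e^{-j\tau(1-\tau)}\le(1+\delta/2)/p$. Their number exceeds $(1+\delta)/p$ with probability at most $1-\delta/4$. Some outcome avoids both events, and we enlarge each of its selected sets to a possible value of $\mathcal E$.
\end{proof}

For the rest of the proof of Proposition~\ref{prop:grids}, fix $\delta\in(0,1)$ and an integer $d\ge24$, and let $b\to\infty$. All asymptotic notation refers to this limit. It may depend on $\delta$ and $d$, and it is uniform in all other data. Put
\begin{gather*}
\lambda=d^{-1/3},\qquad\sigma=\frac{\sqrt b}2,\qquad\ell=\floor{\lambda\sigma},\qquad q=\left\lfloor\frac{(1-\delta)b}{2\ell}\right\rfloor,\qquad r=dq,\\
s=\left\lfloor\sqrt{b/\log b}\right\rfloor,\qquad R=\left\lceil\exp\bigl(\sqrt b\,(\log b)^{1/4}\bigr)\right\rceil,\qquad M=\binom{\ceil{b/4}}{s}.
\end{gather*}
Then $\ell$, $q$ and $r$ have order $\sqrt b$, while $\log M$ has order $\sqrt{b\log b}$. In particular,
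\begin{equation}\label{eq:scales}
s=o(\sqrt b),\qquad rs=o(b),\qquad\sqrt b=o(\log R),\qquad\log R=o(\log M).
\end{equation}

An integer $k$ is \emph{central} if $|k-b/2|\le d\sigma$. For central $k$, a \emph{$k$-segment} is a chain of subsets of $[b]$ with sizes $k,k+1,\dots,k+\ell$. Its smallest and largest sets are its \emph{ends}, and it \emph{moves} the $\ell$ elements in their difference. Put $W_k\coloneqq\max_{0\le t\le\ell}\binom b{k+t}$.

\begin{definition}[Zigzag]
Suppose that lists $\mathcal D_{k,1},\dots,\mathcal D_{k,R}$ of $k$-segments are given. Entries in different positions or lists count as different, even if they are the same chain. A \emph{$k$-zigzag} is a sequence $x^0,C^1,x^1,\dots,C^{2q},x^{2q}$ such that
\begin{enumerate}
\item each $C^p$ is an entry of one of the lists and has the ends $x^{p-1}$ and $x^p$;
\item $|x^p|=k$ for even $p$, and $|x^p|=k+\ell$ for odd $p$;
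\item no element is moved by two of $C^1,\dots,C^{2q}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:zigzag}
For large $b$ and every central $k$, there are lists $\mathcal D_{k,\alpha}$, $\alpha\in[R]$, each with $W_k$ entries, such that the following holds.
\begin{enumerate}
\item For every $\alpha$, each $x\subset[b]$ with $k\le|x|\le k+\ell$ lies on an entry of $\mathcal D_{k,\alpha}$.
\item There exist $k$-zigzags. In a uniformly random one,
\[
\PP(C^p=C)=\frac{1+o(1)}{RW_k}\qquad\text{and}\qquad\PP(x^p=x)=(1+o(1))\binom b{|x|}^{-1}
\]
for every $p$, every entry $C$, and every set $x$ of the size required of $x^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Spread a flow of value $W_k$ evenly over all $k$-segments. A set $x$ on one of the levels $k,\dots,k+\ell$ carries the amount $W_k/\binom b{|x|}$. This is at least $1$, and it is $O(1)$ by \eqref{eq:llt}. By the integrality theorem for flows with lower and upper capacities, there is an integral flow of the same value in which these amounts are rounded up or down. Decomposing it into paths gives a list of $W_k$ segments that covers each such $x$ at least once and $O(1)$ times. We obtain the lists $\mathcal D_{k,\alpha}$ by applying $R$ independent uniformly random permutations of $[b]$ to this list. The first assertion then holds.

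Consider a pair $(x,F)$ with $|F|\ge\delta b/4$, where either $|x|=k$ and $F\subset[b]\setminus x$, or $|x|=k+\ell$ and $F\subset x$. Exactly $|F|(|F|-1)\cdots(|F|-\ell+1)\ge(\delta b/8)^\ell$ of the $k$-segments have the end $x$ and move only elements of $F$. The total number of $k$-segments is at most $W_kb^\ell$, and every entry is a uniformly random $k$-segment. Thus the expected number of such entries in one list is a number $a_{|F|}\ge(\delta/8)^\ell$ that depends only on $k$ and $|F|$. The actual number is always $O(1)$.

By Hoeffding's inequality and \eqref{eq:scales}, the number of such entries in all lists together is
\begin{equation}\label{eq:extend}
(1\pm1/b)\,R\,a_{|F|},
\end{equation}
except with probability at most $\exp(-\sqrt R)$. There are at most $4^b$ pairs $(x,F)$, so we can fix lists for which \eqref{eq:extend} always holds.

To count the zigzags with prescribed $C^p$ or $x^p$, add one segment at a time, first to the right and then to the left. At a current end of size $k$, the available elements $F$ are those outside the union of all sets chosen so far. At an end of size $k+\ell$, they are those in the intersection of these sets. In both cases $|F|$ depends on the step but not on the choices made, and
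\[
|F|\ge\min\{k,b-k\}-q\ell\ge\delta b/4.
\]
By \eqref{eq:extend}, the count is $(1\pm1/b)^{2q}=1+o(1)$ times a positive number that does not depend on the prescribed entry or set. This proves the second assertion.
\end{proof}

We fix such lists. An additional copy of $[b]$ will record which lists are in use. Define the sets of \emph{colors} and \emph{cells} by
\begin{align*}
\Gamma&\coloneqq\{(i,j,\alpha,\beta,\varrho,\varrho'): i,j\in[d],\ i\ne j,\ \alpha,\beta\in[R],\ \varrho,\varrho'\in\Z/\ell\Z\},\\
\Omega&\coloneqq\{(a,c)\in[r]^2:1\le a-c\le d-1\}.
\end{align*}
Then $|\Gamma|=d(d-1)R^2\ell^2\le R^3$ for large $b$, and $|\Omega|=O(\sqrt b)$.

\begin{definition}[Selector]
A \emph{selector of level $k_0$} is an array $(z_{a,c})_{a,c\in[r]}$ of subsets of $[b]$ of the form
\[
z_{a,c}=(z_{1,1}\cup A_2\cup\dots\cup A_a)\setminus(B_2\cup\dots\cup B_c),
\]
where $|z_{1,1}|=k_0$, and the sets $A_a\subset[b]\setminus z_{1,1}$ and $B_c\subset z_{1,1}$ are pairwise disjoint and have size $s$.
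\end{definition}

The sets in a selector are pairwise distinct, and $|z_{a,c}|=k_0+s(a-c)$.

\begin{lemma}\label{lem:selector}
For large $b$, there is a map $\varphi\colon2^{[b]}\to\Gamma$ with the following property. For every central $k_0$ and every $\gamma\colon\Omega\to\Gamma$, there are selectors of level $k_0$ with $\varphi(z_\omega)=\gamma(\omega)$ for all $\omega\in\Omega$. A uniformly random one among them satisfies
\begin{equation}\label{eq:selector}
\PP(z_\omega=z)=(1+o(1))\,|\Gamma|\binom b{|z|}^{-1},\qquad\PP(z_{\omega'}=z'\mid z_\omega=z)\le\frac1R,
\end{equation}
whenever $\omega\ne\omega'$ are cells, $z$ has the size required of $z_\omega$, $\varphi(z)=\gamma(\omega)$, and $z'$ is arbitrary.
\end{lemma}

\begin{proof}
Choose the values of $\varphi$ independently and uniformly. We claim that with positive probability both of the following hold.
\begin{enumerate}
\item[(a)] On each level between $b/4$ and $3b/4$, each color has density $(1\pm1/b)/|\Gamma|$.
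\item[(b)] Let $F\subset[b]$ with $|F|\ge b/4$, and let $0\le h\le d$. Let $z_1,\dots,z_h$ be distinct sets that have the same intersection with $F$, and let $\gamma_1,\dots,\gamma_h\in\Gamma$. Then the number of $s$-sets $T\subset F$ with $\varphi(z_t\triangle T)=\gamma_t$ for all $t\in[h]$ is $(1\pm1/b)\binom{|F|}s|\Gamma|^{-h}$.
\end{enumerate}
In (b), the sets $z_t\triangle T$ are distinct for distinct pairs $(t,T)$. Thus each instance of (a) or (b) concerns the average of at least $M$ independent indicators with mean at least $|\Gamma|^{-d}$. By Hoeffding's inequality and \eqref{eq:scales}, it fails with probability at most $2\exp(-2M|\Gamma|^{-2d}b^{-2})\le e^{-R}$. There are $e^{O(b)}$ instances, which proves the claim. Fix such a map $\varphi$.

We count the correctly colored selectors with $z_\omega=z$. Grow the rectangle of known positions from $\{\omega\}$ to $[r]^2$, adding one row or column at a time in a fixed order. Each step consists of choosing an $s$-set $T$ and either adding it to, or removing it from, all sets on one side of the rectangle. In the first case, $T$ ranges over the subsets of the complement $F$ of their union. In the second case, it ranges over the subsets of their intersection $F$.

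The size of $F$ depends only on the step, and $|F|\ge b/2-d\sigma-rs\ge b/4$. The number $h\le d$ of new positions in $\Omega$ also depends only on the step. By (b), the count is $(1\pm1/b)^{2r}=1+o(1)$ times a positive number independent of $z$. Together with (a), this proves existence and the first part of \eqref{eq:selector}.

If $z_{\omega'}$ is also prescribed, then the step that reaches $\omega'$ allows at most one choice of $T$. The conditional probability in \eqref{eq:selector} is therefore at most $(1+o(1))|\Gamma|^d/M\le1/R$.
\end{proof}

\subsubsection{Construction of an economical family of grids}\label{sec:grids}

Fix $\varphi$ as in Lemma~\ref{lem:selector}, and let $m=(d+1)b$. We regard $[m]$ as $d+1$ copies of $[b]$, called \emph{blocks} and numbered $0,\dots,d$. A subset of $[m]$ is then a \emph{point} $(z,x_1,\dots,x_d)$ with $z,x_h\subset[b]$.

\begin{definition}[Tile]
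A \emph{tile} consists of the following data:
\begin{enumerate}
\item a set $z\subset[b]$, whose color we write as $\varphi(z)=(i,j,\alpha,\beta,\varrho,\varrho')$;
\item central integers $y_i\equiv\varrho$ and $y_j\equiv\varrho'$ modulo $\ell$, an entry $C$ of $\mathcal D_{y_i,\alpha}$, and an entry $C'$ of $\mathcal D_{y_j,\beta}$;
\item sets $x_h\subset[b]$ for $h\in[d]\setminus\{i,j\}$, whose sizes we denote by $y_h$.
\end{enumerate}
Its points are the $(z,x_1,\dots,x_d)$ with $x_i\in C$ and $x_j\in C'$.
\end{definition}

To a tile we attach the vector $t\in\R^d$ and the numbers $u$ and $\theta$ given by
\[
t_h\coloneqq\frac{y_h-b/2}\sigma,\qquad u\coloneqq\left\lfloor\frac d2+\frac\sigma\ell\sum_{h=1}^dt_h\right\rfloor,\qquad\theta\coloneqq\frac{\binom b{y_i}\binom b{y_j}}{W_{y_i}W_{y_j}}.
\]
Equivalently, $u$ is the unique integer for which $\sum_hy_h-\ell u$ lies in
\[
\mathcal J\coloneqq\Z\cap\left[\tfrac{d(b-\ell)}2,\ \tfrac{d(b-\ell)}2+\ell\right).
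\]
Let $\Pi$ be the orthogonal projection of $\R^d$ onto the vectors with coordinate sum zero. For $0\le u\le d-2$, define
\[
\Lambda_{i,j,u}(t)\coloneqq\avg_I\exp\left(\lambda\langle t,\Pi\one_I\rangle-\tfrac12\lambda^2|\Pi\one_I|^2\right),
\]
where the average is over the $u$-subsets $I$ of $[d]\setminus\{i,j\}$. A tile is \emph{good} if
\[
\bigl||z|-\tfrac b2\bigr|\le(d-1)\sigma,\quad\max_h|t_h|\le d-1,\quad0\le u\le d-2,\quad\theta\ge1-\delta,\quad\Lambda_{i,j,u}(t)\ge1-\delta.
\]

\begin{lemma}\label{lem:good}
If $d$ is large in terms of $\delta$, then for large $b$ all but at most $2\delta\,2^m$ points lie in good tiles.
\end{lemma}

\begin{proof}
For $i\ne j$, let $O_{ij}$ be the open set of all $g\in\R^d$ such that
\begin{gather}
\max_h|g_h|<d-2,\qquad|g_i|,|g_j|<d^{1/6},\qquad\Bigl|\sum_hg_h\Bigr|<\frac{\lambda d}4,\label{eq:O1}\\
\Lambda_{i,j,u}(g)>1-\delta\quad\text{for all }u\in\{0,\dots,d-2\}\text{ with }\Bigl|u-\frac d2-\frac1\lambda\sum_hg_h\Bigr|\le4.\label{eq:O2}
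\end{gather}
First let $g$ be a standard Gaussian vector. Since $\lambda d=d^{2/3}$, the probability of \eqref{eq:O1} tends to $1$ as $d\to\infty$.

For each $u$, we have $\EE\Lambda_{i,j,u}(g)=1$. If $I$ and $I'$ are independent uniformly random $u$-subsets of $[d]\setminus\{i,j\}$, then $|I\cap I'|$ has mean $u^2/(d-2)\le u^2/d+2$. Hence \eqref{eq:hyper} gives
\[
\EE\Lambda_{i,j,u}(g)^2=\avg_{I,I'}\exp\bigl(\lambda^2(|I\cap I'|-u^2/d)\bigr)\le\exp\bigl(2\lambda^2+\lambda^4d/8\bigr).
\]
The right-hand side tends to $1$ as $d\to\infty$. Moreover, $\Lambda_{i,j,u}(g)$ depends only on $\Pi g$, which is independent of $\sum_hg_h$. Given this sum, \eqref{eq:O2} involves at most nine values of $u$. By Chebyshev's inequality, the probability of \eqref{eq:O2} also tends to $1$.

We take $d$ so large that every $O_{ij}$ has Gaussian measure greater than $1-\delta$, that $(d-1)^{-2}\le\delta$, and that $\exp(-2\lambda(d^{1/6}+1))>1-\delta$.

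Now choose a point uniformly at random. By Chebyshev's inequality, the condition on $|z|$ fails with probability at most $\delta$. Fix $z$ satisfying it, with $\varphi(z)=(i,j,\alpha,\beta,\varrho,\varrho')$, and put $g_h=(|x_h|-b/2)/\sigma$. By the central limit theorem, $g\in O_{ij}$ with probability at least $1-\delta$ for large $b$. It remains to show that the point then lies in a good tile.

Round $|x_i|$ and $|x_j|$ down to the nearest integers $y_i\equiv\varrho$ and $y_j\equiv\varrho'$ modulo $\ell$. These are central, so Lemma~\ref{lem:zigzag} provides a tile containing the point. Its vector $t$ arises from $g$ by decreasing the coordinates $i$ and $j$ by at most $\lambda$ each. Hence $\max_h|t_h|\le d-1$ and
\[
\Bigl|u-\frac d2-\frac1\lambda\sum_hg_h\Bigr|\le3+o(1).
\]
By \eqref{eq:O1} and $d\ge24$, this implies $0\le u\le d-2$. The coordinates $i$ and $j$ of $\Pi\one_I$ equal $-u/d\le0$, so $\Lambda_{i,j,u}(t)\ge\Lambda_{i,j,u}(g)>1-\delta$. Finally, \eqref{eq:llt} gives $\theta\ge\exp(-\lambda|t_i|-\lambda|t_j|)-o(1)\ge1-\delta$.
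\end{proof}

\begin{lemma}\label{lem:random}
For large $b$, there is a random set $\mathcal E$ of at most $|\Omega|$ good tiles such that, in every outcome, all points of these tiles lie in one grid, and
\[
\PP(v\in\mathcal E)\ge p\coloneqq(1-\delta)^4\sqrt{\frac\pi8}\,\frac{(db)^{3/2}}{2^m},\qquad\PP(v'\in\mathcal E\mid v\in\mathcal E)\le\frac{|\Omega|}R
\]
for all distinct good tiles $v,v'$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The construction.} Make the following three independent choices.
\begin{enumerate}
\item Choose a uniformly random permutation $\tau$ of $[d]$, and extend it to $\Z$ with period $d$.
\item Choose an integer $k_0$ with probability $2^{-b}\binom b{k_0}$.
\item Choose a vector $k=(k_1,\dots,k_d)$ with $\sum_{h=1}^dk_h\in\mathcal J$ with probability
\[
\rho(k)\coloneqq\frac1\ell\binom{db}{k_1+\dots+k_d}^{-1}\prod_{h=1}^d\binom b{k_h}.
\]
These numbers sum to $1$ by Vandermonde's identity.
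\end{enumerate}
If one of $k_0,\dots,k_d$ is not central, put $\mathcal E=\emptyset$. Otherwise choose, independently for each $h\in[d]$, a uniformly random $k_h$-zigzag $x_h^0,C_h^1,\dots,C_h^{2q},x_h^{2q}$ in block $h$. For $a\in[r]$, put
\[
U_a\coloneqq C_{\tau(a)}^{2\ceil{a/d}-1},\qquad V_a\coloneqq C_{\tau(a)}^{2\ceil{a/d}}.
\]
Thus the $U_a$ enumerate the ascending segments of all zigzags, and the $V_a$ the descending ones.

Consider a cell $(a,c)\in\Omega$. The blocks $i=\tau(a)$ and $j=\tau(c)$ are distinct. Let $\mathcal D_{k_i,\alpha}$ and $\mathcal D_{k_j,\beta}$ be the lists to which $U_a$ and $V_c$ belong, and define
\[
\gamma(a,c)\coloneqq(i,j,\alpha,\beta,\ k_i\bmod\ell,\ k_j\bmod\ell).
\]
Choose a uniformly random selector of level $k_0$ with $\varphi(z_\omega)=\gamma(\omega)$ for all $\omega\in\Omega$.

The \emph{tile of the cell} $(a,c)$ consists of the set $z_{a,c}$, the entries $U_a$ and $V_c$, and the following sets $x_h$. Each $h\in[d]\setminus\{i,j\}$ equals $\tau(a')$ for a unique $a'\ne a$ with $c<a'<c+d$. We take
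\[
x_h\coloneqq x_h^{2\ceil{a'/d}-1}\quad\text{if }a'<a,\qquad x_h\coloneqq x_h^{2\ceil{a'/d}-2}\quad\text{if }a'>a.
\]
For this tile,
\begin{equation}\label{eq:levels}
y=k+\ell\one_I,\qquad\text{where }I=\{\tau(a'):c<a'<a\}\text{ has size }a-c-1.
\end{equation}
Different cells have different tiles, because the sets $z_\omega$ are distinct. Let $\mathcal E$ consist of the good tiles among them.

\smallskip
\textbf{Step 2: The tiles lie in one grid.} Start from the point $(z_{1,1},x_1^0,\dots,x_d^0)$. Form a sequence of insertions from the elements of $U_1,A_2,U_2,\dots,A_r,U_r$, and a sequence of deletions from those of $V_1,B_2,V_2,\dots,B_r,V_r$. Here a segment stands for the elements it moves, in the order in which its zigzag moves them. The selector sets $A_a$ and $B_c$ are ordered arbitrarily.

No element of $[m]$ occurs twice in these sequences. The inserted elements lie outside the starting point and the deleted ones inside it. The points obtained by performing an initial part of the insertions and an initial part of the deletions therefore form a grid. Since $c<a<c+d$, stopping within $U_a$ and within $V_c$ produces exactly the points of the tile of $(a,c)$.

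\smallskip
\textbf{Step 3: Pairs of tiles.} Let $v\ne v'$ be tiles with sets $z$ and $z'$ in block $0$. Condition on all choices except the selector. The event that $v$ is the tile of $\omega$ is then either impossible or equal to $\{z_\omega=z\}$. Given this event, \eqref{eq:selector} shows that $v'$ is the tile of some other cell with probability at most $|\Omega|/R$. The events for different $\omega$ are disjoint, so the second estimate of the lemma follows.

\smallskip
\textbf{Step 4: Single tiles.} Fix a good tile $v$, with data $z,i,j,y,t,u,\theta$, and one of the at least $r-d$ cells $(a,c)$ with $a-c-1=u$. We have $(\tau(a),\tau(c))=(i,j)$ with probability $1/(d(d-1))$. Given this, the set $I$ in \eqref{eq:levels} is a uniformly random $u$-subset of $[d]\setminus\{i,j\}$.

For the cell to have the tile $v$, we need $k=y-\ell\one_I$ and $k_0=|z|-s(u+1)$. These integers are central because $v$ is good, and $\sum_{h=1}^dk_h\in\mathcal J$ by the definition of $u$. In addition, each zigzag must have one prescribed entry or end, and we need $z_{a,c}=z$. By Lemmas~\ref{lem:zigzag} and~\ref{lem:selector}, the probability of all this is
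\[
(1+o(1))\cdot\frac{\avg_I\rho(y-\ell\one_I)}{d(d-1)}\cdot\frac1{R^2W_{y_i}W_{y_j}\prod_{h\ne i,j}\binom b{y_h}}\cdot\frac{\binom b{|z|-s(u+1)}}{2^b}\cdot\frac{|\Gamma|}{\binom b{|z|}}.
\]
Since $s=o(\sqrt b)$ and $|\Gamma|=d(d-1)R^2\ell^2$, this equals
\begin{equation}\label{eq:onecell}
(1+o(1))\,\frac{\ell^2\theta}{2^b}\,\avg_I\frac{\rho(y-\ell\one_I)}{\prod_h\binom b{y_h}}.
\end{equation}
We apply \eqref{eq:llt} to each binomial coefficient and use the identity $|\Pi t'|^2=|t'|^2-(\sum_ht'_h)^2/d$ with $t'=t-\lambda\one_I$. This gives
\[
\frac{\rho(y-\ell\one_I)}{\prod_h\binom b{y_h}}=(1+o(1))\,\frac{\sqrt{\pi db/2}}{\ell\,2^{db}}\exp\left(\frac{|t|^2-|\Pi t-\lambda\Pi\one_I|^2}2\right).
\]
As $|t|\ge|\Pi t|$, the average of the exponential over $I$ is at least $\Lambda_{i,j,u}(t)\ge1-\delta$. Summing \eqref{eq:onecell} over the cells, we obtain
\[
\PP(v\in\mathcal E)\ge(1+o(1))(1-\delta)^2\,(r-d)\ell\,\frac{\sqrt{\pi db/2}}{2^m}.
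\]
Finally, $(r-d)\ell=(1+o(1))(1-\delta)db/2$, so the right-hand side is at least $p$ for large $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grids}]
Let $V$ be the set of good tiles. Assign each point that lies in a good tile to one such tile, and give a tile the mass $2^{-m}$ for each point assigned to it. By \eqref{eq:scales}, for every fixed $C$ we have $|\Omega|/R\le e^{-C|\Omega|}$ once $b$ is large. Lemma~\ref{lem:nibble} therefore applies, with $L=|\Omega|$, to the random set of Lemma~\ref{lem:random}. It yields at most
\[
\frac{1+\delta}p=\frac{1+\delta}{(1-\delta)^4}\left(1+\frac1d\right)^{3/2}\sqrt{\frac8\pi}\,\frac{2^m}{m^{3/2}}
\]
grids. By Lemma~\ref{lem:good}, they cover all but $3\delta\,2^m$ points. It suffices to choose first $\delta$ small and then $d$ large.
\end{proof}

\subsubsection{Infinite groups}

For infinite groups, one kernel serves for all sample sizes.

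\begin{theorem}\label{thm:infinite}
Let $G$ be an infinite compact, Hausdorff, first-countable group whose action has trivial kernel. Then there is a continuous kernel $\K$ with $\vcdim(\HK)=\infty$.
\end{theorem}

\begin{proof}
Normalize $\mu(G)=1$. The group is metrizable, so it has countably many irreducible characters $\chi_1,\chi_2,\dots$, of degrees $d_1,d_2,\dots$. The series $\K\coloneqq\sum_k2^{-k}d_k^{-1}\operatorname{Re}\chi_k$ converges uniformly. By Schur orthogonality, $u\mapsto u*_G\K$ multiplies the matrix coefficients of each irreducible representation by a positive number. Since $\K$ is real, the Peter--Weyl theorem shows that the functions $f*_G\K$ are dense in the real space $L^1(G)$.

Given $m$, take $m$ vectors in $\R^n$, with $n=N(m)$, whose profiles cut out all subsets of $[m]$. As $\mu$ has no atoms, $G$ splits into $n$ Borel sets of measure $1/n$. The vectors thus define step functions $u_1,\dots,u_m$ for which the maps $c\mapsto\int_G\relu(u_i+c)\,d\mu$ cut out all subsets. This property is witnessed by finitely many strict inequalities, and each integral is $1$-Lipschitz in $u_i\in L^1(G)$. It therefore persists when the $u_i$ are replaced by sufficiently close functions $f_i*_G\K$. Then $f_1,\dots,f_m$ are shattered.
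\end{proof}

\end{document}
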